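\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Hz}{\mathbb{H}_0}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\rho_{\mathrm{mm}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quantum state testing with imperfect detectors:\\ readout noise makes adaptivity useful}
\author{Claude}
\date{Autonomous unpublished manuscript}

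\begin{document}
\maketitle

\begin{abstract}
Given copies of an unknown state $\rho$ of dimension $d=2^N$ and a description of $\rho_0$, a tester must tell $\rho=\rho_0$ from $\|\rho-\rho_0\|_1>\eps$. Suppose that each copy may be processed arbitrarily, but must then be read by a prescribed detector. We determine the copy complexity up to universal constants for \emph{every} detector, and for fixed, randomized and adaptive schemes. The adaptive complexity is the geometric mean of the costs of tomography and of discriminating two known states, and two rounds attain it.

Adaptivity is known not to help with ideal or $k$-outcome detectors. We show that any constant rate of readout error changes this. If each of $N$ output bits is flipped with probability $p$, the adaptive complexity is $d^{(3+h_2(p))/2+o(1)}/\eps^2$ and the non-adaptive complexity is $d^{(3+h_{3/2}(p))/2+o(1)}/\eps^2$, where $h_\alpha$ is the binary R\'enyi entropy. The ratio is exponential in $N$, even though arbitrary error-correcting encoders are allowed. For every memoryless readout channel of positive dispersion, the threshold for such a separation is the Shannon capacity.
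\end{abstract}

\section{Introduction}

Quantum state testing, or certification, asks whether a device prepares the state that it is supposed to prepare. We receive $n$ copies of an unknown $\rho\in\C^{d\times d}$, we know a target $\rho_0$, and we must decide between $\rho=\rho_0$ and $\|\rho-\rho_0\|_1>\eps$. The case $\rho_0=\mm:=\I/d$ is \emph{mixedness testing}.

Entangled measurements solve the problem with $\Theta(d/\eps^2)$ copies \cite{OW15,BOW19}, and unentangled ones with $\Theta(d^{3/2}/\eps^2)$ copies \cite{BCL20,CHLL22}. Liu and Acharya \cite{LA24a} pointed out that a real instrument cannot perform every unentangled measurement. They proved general lower bounds for non-adaptive schemes and matched them for instruments with $k$ outcomes. For unrestricted, $k$-outcome and single-qubit measurements, choosing measurements adaptively is now known to improve mixedness testing by at most logarithmic factors \cite{CHLL22,ADLY26}.

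A bound on the number of outcomes is only one way in which an instrument can fall short. Detectors also flip bits, lose qubits and return inconclusive results. This leads to the following question.

\begin{center}
\fbox{Given a detector, how many copies does certification take, and does adaptivity reduce that number?}
\end{center}

We answer it for all detectors. For the standard model of independent readout errors, adaptivity saves a factor that is polynomial in $d$.

\subsection{Problem setup}

\subsubsection{States, measurements and schemes}
Throughout, $d=2^N\ge4$ and $0<\eps\le\eps_0$ for a universal constant $\eps_0$. A measurement is a finite POVM $\M=\{M_x\}$, with outcome distribution $p_\rho(x)=\Tr[M_x\rho]$. Zero elements are discarded. Each copy is measured separately with a POVM from an allowed set $\fM$, in one of three ways.
\begin{description}
\item[Fixed.] The POVMs are chosen deterministically in advance.
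\item[Randomized.] The POVMs are functions of a shared random seed.
\item[Adaptive.] Each POVM is a function of the seed and of all earlier outcomes.
\end{description}
The tester must be correct with probability at least $2/3$. We write $n_F\ge n_R\ge n_A$ for the three copy complexities, in the worst case over $\rho_0$.

The \emph{measurement information channel} (MIC) of \cite{LA24a} is the map
\[
A\longmapsto\sum_xM_x\frac{\Tr[M_xA]}{\Tr[M_x]} .
\]
It is positive semidefinite, fixes $\I$, and preserves the real space $\Hz$ of traceless Hermitian matrices. Let $H_\M$ be its restriction to $\Hz$. With $\|\cdot\|_s$ denoting Schatten norms, define
\[
\|\fM\|_s:=\sup_{\M\in\fM}\|H_\M\|_s,\qquad s\in\{1,2,\infty\}.
\]
We assume $\|\fM\|_1>0$, since otherwise the outcomes do not depend on $\rho$.

\subsubsection{Detectors}
\begin{definition}
The set $\fM$ is \emph{closed under pre-processing} if $\{\Lambda^\dagger(M_x)\}\in\fM$ for every $\M\in\fM$ and every quantum channel $\Lambda$ on $\C^{d\times d}$. It is \emph{unitarily invariant} if $\M^U:=\{UM_xU^\dagger\}\in\fM$ for every $\M\in\fM$ and every unitary $U$.
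\end{definition}
A \emph{detector} is a fixed POVM on a system of any dimension. The measurements obtained by applying an arbitrary channel to the copy and then the detector form a set that is closed under pre-processing. The $k$-outcome measurements arise from an ideal $k$-level detector.

Our main example is noisy readout. Let $W$ be a classical channel with finite alphabets $\mathcal X$ and $\mathcal Y$. The copy is encoded into $m$ registers by any quantum circuit, ancillas included, and each register is read through $W$. The resulting set $\fM(W,m)$ consists of all POVMs
\begin{equation}\label{eq:noisy}
M_y=\sum_{x\in\mathcal X^m}W^m(y|x)E_x,\qquad y\in\mathcal Y^m,
\end{equation}
where $\{E_x\}$ is an arbitrary POVM on $\C^d$.

\subsection{Prior results}
For every $\fM$, \cite{LA24a} bounds $n_F$ and $n_R$ from below by means of the trace and Hilbert--Schmidt norms of the MIC. Acharya, Dharmavarapu, Liu and Yu \cite[Theorem 1.3]{ADLY26} proved an adaptive counterpart, which in our notation reads
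\[
n_A=\Omega\Big(d^2\big/\big(\eps^2\sqrt{1+\|\fM\|_1}\big)\Big).
\]
These bounds are tight for $k$-outcome measurements with $2\le k\le d$, where $n_F=\Theta(d^3/(\eps^2k))$ and both $n_R$ and $n_A$ are $\Theta(d^2/(\eps^2\sqrt k))$ \cite{LA24a,LA24b,ADLY26}.

The matching algorithms are non-adaptive and specific to that family. To our knowledge, no algorithm was known to attain the adaptive bound in any case where it is polynomially smaller than the non-adaptive one. We also know of no tight bound for noisy readout in any of the three schemes.

\subsection{New results}

\paragraph{Arbitrary detectors.} Three norms of the MIC determine the three complexities.

\begin{theorem}\label{thm:main}
If $\fM$ is closed under pre-processing, then, with universal constants,
\[
n_A=\Theta\!\left(\frac{d^2}{\eps^2\sqrt{\|\fM\|_1\|\fM\|_\infty}}\right),\qquad
n_R=\Theta\!\left(\frac{d^2}{\eps^2\|\fM\|_2}\right),\qquad
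n_F=\Theta\!\left(\frac{d^3}{\eps^2\|\fM\|_1}\right).
\]
The adaptive rate is attained with two rounds. All three lower bounds hold for mixedness testing.
\end{theorem}

The adaptive rate has an operational form. Let $n_T$ be the adaptive copy complexity of learning $\rho$ to trace-norm error $\eps$ with $\fM$. Let $n_B$ be that of discriminating two \emph{known} states at distance more than $\eps$, in the worst case over the pair.

\begin{corollary}\label{cor:mean}
If $\fM$ is closed under pre-processing, then $n_A=\Theta(\sqrt{n_Tn_B})$ and $n_R/n_A=O(\sqrt d)$. There is a detector for which $n_R/n_A=\Theta(\sqrt d)$.
\end{corollary}

\paragraph{Noisy readout.} Let $W$ have Shannon capacity $C_W>0$, in bits. It has \emph{positive dispersion} if the information density of some capacity-achieving input is not almost surely constant. This holds whenever all entries of $W$ are positive, and it holds for erasure channels with erasure probability in $(0,1)$.

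\begin{theorem}\label{thm:threshold}
Fix $W$ with positive dispersion. Let $\fM=\fM(W,m)$, where $N\to\infty$ and $N/m\to R\in(0,\infty)$.
\begin{enumerate}
\item If $R<C_W$, then $n_A$ and $n_R$ are both $\Theta(d^{3/2}/\eps^2)$.
\item If $R>C_W$, then $n_R\ge d^{\gamma}n_A$ for some $\gamma=\gamma(W,R)>0$ and all large $N$.
\end{enumerate}
\end{theorem}

For symmetric binary readout we find the exact exponents. Here the detector draws a flip probability $p$ for each bit, independently, from a finitely supported distribution on $[0,1/2]$ other than the point mass at $1/2$. It flips the bit with probability $p$ and reports the result together with $p$. A constant $p$ gives bit flips, and $p\in\{0,1/2\}$ gives qubit loss. With logarithms in base two, put
\[
I_\alpha:=1+\frac1{\alpha-1}\log\E_p[p^\alpha+(1-p)^\alpha]\quad(\alpha>1),\qquad I_1:=C_W .
\]

\begin{theorem}\label{thm:exponents}
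Fix a symmetric binary readout $W$, let $\fM=\fM(W,m)$, and define
\[
F_s:=\min_{0\le\theta\le1}\big\{(1-\theta)N+\theta mI_{1+\theta/s}\big\},\qquad s\in\{1,2\}.
\]
Up to factors $2^{O(\sqrt m)}$,
\[
n_A=\frac{d^2}{\eps^22^{F_1/2}},\qquad n_R=\frac{d^2}{\eps^22^{F_2/2}},\qquad n_F=\frac{d^3}{\eps^22^{F_1}} .
\]
If $m\le N$, then $F_1=mI_2$ and $F_2=mI_{3/2}$.
\end{theorem}

For bit flips, $I_\alpha=1-h_\alpha(p)$, where $h_\alpha$ is the binary R\'enyi entropy, and $h_2(p)<h_{3/2}(p)<h_1(p)$ for $0<p<1/2$. Table~\ref{tab} lists the rates for $m=N$. Using a code to emulate a noiseless detector and then running the tester of \cite{LA24a} corresponds to the exponent $(3+h_1(p))/2$. That approach is therefore polynomially suboptimal, even among non-adaptive schemes.

The optimal adaptive exponent needs neither ancillas nor coding.

\begin{theorem}\label{thm:unitary}
Fix $p\in(0,1/2)$ and put $\lambda=(1-2p)^2$. Let $\fM$ consist of an arbitrary $N$-qubit unitary followed by a computational basis measurement in which each bit is flipped independently with probability $p$. With constants depending only on $p$,
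\[
n_A=\Theta\!\left(\frac{d^2}{\eps^2(1+\lambda)^{N/2}}\right),\quad
n_R=\Theta\!\left(\frac{d^2}{\eps^2(1+\lambda^2)^{N/2}}\right),\quad
n_F=\Theta\!\left(\frac{d^3}{\eps^2(1+\lambda)^{N}}\right).
\]
\end{theorem}

\begin{table}[h]
\centering\def\arraystretch{1.6}
\begin{tabular}{|c|c|c|c|c|}\hline
Scheme & Any detector & $k\le d$ outcomes & Bit flips, any encoder & Bit flips, unitary only\\\hline
Fixed & $d^3/\|\fM\|_1$ & $d^3/k$ & $d^{2+h_2(p)+o(1)}$ & $d^{2+h_2(p)}$\\\hline
Randomized & $d^2/\|\fM\|_2$ & $d^2/\sqrt k$ & $d^{(3+h_{3/2}(p))/2+o(1)}$ & $d^2(1+\lambda^2)^{-N/2}$\\\hline
Adaptive & $d^2/\sqrt{\|\fM\|_1\|\fM\|_\infty}$ & $d^2/\sqrt k$ & $d^{(3+h_2(p))/2+o(1)}$ & $d^{(3+h_2(p))/2}$\\\hline
\end{tabular}
\caption{Copy complexity multiplied by $\eps^2$. The $k$-outcome column is from \cite{LA24a,ADLY26}. The last two columns have $m=N$. Note that $1+\lambda=2^{1-h_2(p)}$.}\label{tab}
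\end{table}

\subsection{Related work}

\paragraph{Adaptivity in quantum inference.} Adaptivity across copies helps for testing equality of two unknown states in fidelity \cite{SST26} and for purity estimation at high precision \cite{LW26}. Adaptivity among the qubits of one copy helps to certify pure states \cite{GHO25}. Our separation concerns trace distance, holds at constant $\eps$, and already occurs for mixedness testing.

\paragraph{Noisy measurements.} Noise is known to remove some advantages. It can destroy the asymptotic benefit of adaptive tomography \cite{AG26}, and its effect on the advantage of entangled measurements is studied in \cite{CGK25}. In our setting it creates an advantage for adaptivity.

\paragraph{Classical distribution testing.} Lower bounds through norms of an information matrix originate in \cite{ACT20,ACL22}. The second paper introduced the product of the trace and operator norms. It also attained the resulting bound for a specially constructed family, the leaky-query channels, and so separated interactive from public-coin testing. It is the closest classical precedent for Theorem~\ref{thm:main}.

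\paragraph{Organization.} Section~\ref{sec:tech} outlines the ideas and Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:mic} develops properties of the MIC. Section~\ref{sec:lower} proves the lower bounds, and Sections~\ref{sec:adaptive} and~\ref{sec:nonadaptive} give the algorithms. Section~\ref{sec:noise} treats noisy readout. Corollary~\ref{cor:mean} is proved in Appendix~\ref{app:cor}.

\section{Our techniques}\label{sec:tech}

\subsection{Why noise favors adaptive schemes}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H_\M$. A non-adaptive tester correlates two measurement records. Both have passed through the detector, so direction $j$ contributes $\lambda_j^2$. An adaptive tester uses the first record to select a single observable. It then reads that observable through the best direction of the detector, so direction $j$ contributes $\lambda_j\lambda_1$.

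For a projective measurement every $\lambda_j$ is $0$ or $1$, and the two sums agree. With bit flips the eigenvalues are $\lambda^{|S|}$ for nonempty $S\subseteq[N]$, and the sums differ exponentially.

\subsection{A two-round algorithm for every detector}
The first round computes an unbiased estimate $\widehat\Delta$ of $\Delta=\rho-\rho_0$. It uses far too few copies for tomography, so $\widehat\Delta$ is mostly noise, but it is still positively correlated with $\Delta$. Under the null hypothesis its operator norm is of the smallest possible order, whatever the detector. The second round estimates $\Tr[\Delta\widehat\Delta]$.

To do so, we write a rescaling of $\widehat\Delta$ as an average of traceless reflections. We then show that pre-processing always makes such a reflection as visible as the top eigenvector of the MIC, up to a factor of two (Lemma~\ref{lem:kappa}).

\paragraph{Relation to earlier algorithms.} Estimating first and then measuring along the estimate is an established idea. It appears in locally private testing \cite{BB20,BRS23}, in the leaky-query protocol of \cite{ACL22}, and in purity estimation \cite{LW26}. Our contribution is to implement both stages with an arbitrary detector and no loss beyond constants.

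\subsection{A converse for all encoders}
For noisy readout, the difficulty is that the norms are suprema over all encoders $\{E_x\}$, and coding increases $\|\fM\|_2$ exponentially. We factor the MIC as $\Phi\Phi^*$, where $\Phi$ splits additively along level sets of the information density. Levels below capacity have small Hilbert--Schmidt norm. Levels above capacity are rare, so they have small operator norm. This gives Theorem~\ref{thm:threshold}.

The exact exponents need one more ingredient. An encoder might make some outputs very unlikely, and output probabilities appear in the denominators of the MIC. Lemma~\ref{lem:ratio} shows that this gains only a factor $O(m)$. Its proof uses the positive semidefiniteness of the noise operator on the hypercube.

\section{Preliminaries}\label{sec:prelim}

The space $\Hz$ has dimension $D:=d^2-1$ and inner product $\ip AB=\Tr[AB]$. We use $\|A\|_2^2\le\|A\|_1\|A\|_\infty$, and $\|A\|_1\le\sqrt d\|A\|_2$ for $d\times d$ matrices. Divergences satisfy $2\TV^2\le\KL\le\chi^2$ and $4\TV^2\le\chi^2$, with $\KL$ in nats. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

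\begin{fact}\label{fact}
In items 2--4, $\bar\xi$ is the average of $n$ independent copies of $\xi$.
\begin{enumerate}
\item The unit sphere of $\C^d$ has a $1/4$-net of size at most $9^{2d}$. For Hermitian $A$, $\|A\|_\infty\le2\max_v|\langle v|A|v\rangle|$ over this net.
\item \emph{\cite[Section 2.8]{BLM13}} If $\xi$ is real and $\E|\xi|^k\le\frac{k!}2vb^{k-2}$ for all integers $k\ge2$, then
$\Pr[|\bar\xi-\E\xi|>t]\le2\exp(-nt^2/(2v+2bt))$.
\item \emph{\cite{Pin94}} If $\xi$ is a centered vector in a Hilbert space, $\|\xi\|\le b$ and $\E\|\xi\|^2\le v$, then
$\Pr[\|\bar\xi\|>t]\le2\exp(-nt^2/(2v+2bt/3))$.
\item \emph{\cite{Tro12}} If $\xi$ is a $D\times D$ matrix with $0\preceq\xi\preceq\Id$ and $\E\xi=a\,\Id$, then
$\Pr[\lambda_{\min}(\bar\xi)<a/2]\le De^{-na/8}$.
\item \emph{\cite{BL76}} A density proportional to $e^{-\|z\|^2/(2\alpha^2)}$ times a log-concave function has covariance at most $\alpha^2\Id$.
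\item The standard Gaussian on $\mathbb R^\ell$ gives mass at most $(e\delta)^{\ell/2}$ to any ball of squared radius $\delta\ell$.
\end{enumerate}
\end{fact}

We also need standard Haar moment estimates, which are derived in Appendix~\ref{app:haar}.

\begin{lemma}\label{lem:haar}
Let $U$ be Haar distributed. Let $A,B\in\Hz$, let $M\succeq0$, let $\rho$ be a state and let $v$ be a unit vector. For a universal constant $C_0\ge1$:
\begin{enumerate}
\item $(\E\Tr[\rho UMU^\dagger]^2)^{1/2}\le\sqrt2\Tr[M]/d$.
\item $\E\ip A{UBU^\dagger}^2=\|A\|_2^2\|B\|_2^2/D$ and $(\E\ip A{UBU^\dagger}^4)^{1/2}\le C_0\|A\|_2^2\|B\|_2^2/D$.
\item $(\E|\langle v|UBU^\dagger|v\rangle|^k)^{1/k}\le C_0k\|B\|_2/d$ for all $k\ge2$.
\end{enumerate}
\end{lemma}

\section{The measurement information channel of a detector}\label{sec:mic}

\subsection{Basic properties}
To each outcome of $\M$ attach the matrix
\[
Y_x:=\frac{M_x}{\Tr[M_x]}-\mm\in\Hz .
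\]
Then $\|Y_x\|_2\le1$ and $\sum_x\Tr[M_x]Y_x=0$. For $A\in\Hz$ we have $\Tr[M_xA]=\Tr[M_x]\ip{Y_x}A$, and hence
$H_\M(A)=\sum_x\Tr[M_x]\ip{Y_x}AY_x$. It follows that
\begin{gather}
\|H_\M\|_1=\sum_x\Tr[M_x]\|Y_x\|_2^2,\qquad
\|H_\M\|_2^2=\sum_{x,y}\Tr[M_x]\Tr[M_y]\ip{Y_x}{Y_y}^2,\label{eq:norms}\\
\E_{x\sim p_\rho}Y_x=H_\M(\rho-\mm),\qquad
\chi^2(p_{\mm+A}\,\|\,p_{\mm})=d\ip A{H_\M A}.\label{eq:mean}
\end{gather}
We also have $\|H_\M\|_\infty\le1$ and $1+\|H_\M\|_1\le d$ \cite{LA24a}. The second moment of $Y_x$ under $\rho$ is the positive semidefinite operator on $\Hz$ given by
\[
S_\M(\rho):\ A\longmapsto\sum_x\Tr[M_x\rho]\ip{Y_x}AY_x .
\]

\begin{lemma}\label{lem:rot}
For every POVM $\M$, every state $\rho$ and Haar distributed $U$,
\[
\E H_{\M^U}=\frac{\|H_\M\|_1}D\,\Id,\qquad
\E S_{\M^U}(\rho)\preceq\frac{C\|H_\M\|_1}{d^3}\,\Id,\qquad
\E\|S_{\M^U}(\rho)\|_2^2\le\frac{2\|H_\M\|_2^2}{d^2}.
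\]
\end{lemma}
\begin{proof}
The matrices attached to $\M^U$ are $UY_xU^\dagger$. The first claim follows from Lemma~\ref{lem:haar}(2) and \eqref{eq:norms}. Put $p_x=\Tr[\rho UM_xU^\dagger]$. By Cauchy--Schwarz and Lemma~\ref{lem:haar}(1,2),
\[
\sum_x\E\big[p_x\ip A{UY_xU^\dagger}^2\big]\le\sum_x\frac{\sqrt2\Tr[M_x]}d\cdot\frac{C_0\|A\|_2^2\|Y_x\|_2^2}D,
\]
which gives the second claim. For the third, $\|S_{\M^U}(\rho)\|_2^2=\sum_{x,y}p_xp_y\ip{Y_x}{Y_y}^2$ and $\E[p_xp_y]\le2\Tr[M_x]\Tr[M_y]/d^2$.
\end{proof}

\subsection{The top eigenvalue is nearly attained at a reflection}
A \emph{balanced reflection} is a matrix $R\in\Hz$ with $R^2=\I$. Define
\[
\kappa(\fM):=\sup\big\{\ip R{H_\M R}/d:\ \M\in\fM,\ R\text{ a balanced reflection}\big\}\le\|\fM\|_\infty .
\]
For two distributions let $d_\triangle(P,Q)=\sum_x\frac{(P(x)-Q(x))^2}{P(x)+Q(x)}$, where $0/0=0$. The next lemma is a version of the principle that contraction coefficients are governed by binary inputs \cite{OP22}. We give a direct proof.

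\begin{lemma}\label{lem:kappa}
If $\fM$ is closed under pre-processing, then
\[
2\kappa(\fM)\ \ge\ \sup_{\M\in\fM}\ \sup_{\text{states }\sigma,\sigma'}d_\triangle(p_\sigma,p_{\sigma'})\ \ge\ \|\fM\|_\infty .
\]
\end{lemma}
\begin{proof}
Let $R=\Pi_+-\Pi_-$ be a balanced reflection. Consider the channel that measures $\{\Pi_+,\Pi_-\}$ and prepares $\sigma$ or $\sigma'$ accordingly. Composing it with $\M$ gives $\M'\in\fM$ with $M'_x=p_\sigma(x)\Pi_++p_{\sigma'}(x)\Pi_-$. Then
\[
\ip R{H_{\M'}R}=\sum_x\frac{\Tr[M'_xR]^2}{\Tr[M'_x]}=\frac d2\,d_\triangle(p_\sigma,p_{\sigma'}),
\]
which proves the first inequality.

For the second, let $A=\sum_ka_k|k\rangle\langle k|$ be the spectral decomposition of a unit vector of $\Hz$, and put $P_k(x)=\langle k|M_x|k\rangle$. Let $i$ range over the indices with $a_i>0$, and $j$ over those with $a_j<0$. Set
\[
w_{ij}=\frac{a_i|a_j|}{\sum_{i'}a_{i'}},\qquad c_{ij}=a_i+|a_j| .
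\]
Since $\Tr A=0$, the marginals of $w$ are $a_i$ and $|a_j|$. Therefore
\[
\sum_ka_kP_k=\sum_{i,j}w_{ij}(P_i-P_j),\qquad
\sum_{i,j}\frac{w_{ij}}{c_{ij}}(P_i+P_j)\le\sum_kP_k,\qquad
\sum_{i,j}w_{ij}c_{ij}=\sum_ka_k^2=1 .
\]
Applying Cauchy--Schwarz for each $x$ gives
\[
\ip A{H_\M A}=\sum_x\frac{(\sum_ka_kP_k(x))^2}{\sum_kP_k(x)}
\le\sum_{i,j}w_{ij}c_{ij}\,d_\triangle(P_i,P_j)\le\max_{i,j}d_\triangle(P_i,P_j).\qedhere
\]
\end{proof}

\section{Lower bounds using the MIC}\label{sec:lower}

The bounds of \cite{LA24a,ADLY26} include the eigenvalue $1$ that the MIC always has at $\I$. For weak detectors this eigenvalue must be removed, so we prove the version that we need. The non-adaptive argument follows \cite{LA24a}. The adaptive argument follows the posterior-mean strategy of \cite{ACL22}, with a Gaussian prior as in \cite{CHLL22,LW26}. Log-concavity of the posterior keeps it short.

\begin{theorem}\label{thm:lower}
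The three lower bounds in Theorem~\ref{thm:main} hold for mixedness testing with any set $\fM$.
\end{theorem}

\subsection{The hard instance}\label{sec:prior}
Let $\mathcal V\subseteq\Hz$ be a subspace of dimension at least $d^2/2$, and let $G$ be a standard Gaussian vector in $\mathcal V$. For a unit vector $v$, the variable $\langle v|G|v\rangle$ is Gaussian with variance at most $1$. By Fact~\ref{fact}(1,6), each of the events
\[
\|G\|_\infty\le8\sqrt d,\qquad\|G\|_2^2\ge d^2/20
\]
has probability at least $0.99$. Together they imply $\|G\|_1\ge d^{3/2}/160$.

Put $\alpha=200\eps/d^{3/2}$ and $\mathcal K=\{\Delta\in\mathcal V:\|\Delta\|_\infty\le1/(2d)\}$. Let $\pi$ be the law of $\alpha G$ conditioned on $\mathcal K$. For $\eps\le1/3200$ the first event implies $\alpha G\in\mathcal K$. So for $\Delta\sim\pi$, the matrix $\mm+\Delta$ is a state, and $\|\Delta\|_1>\eps$ with probability at least $0.98$.

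Let $\mathbf P_0$ and $\mathbf P_\pi$ be the laws of the outcomes under $\mm$ and under this mixture. The rejection probabilities of a valid tester differ by at least $0.98\cdot\frac23-\frac13=0.32$ in the two cases. Hence, for some value of the seed, which we now fix,
\begin{equation}\label{eq:lecam}
\chi^2(\mathbf P_\pi\|\mathbf P_0)\ge0.4,\qquad\KL(\mathbf P_\pi\|\mathbf P_0)\ge0.2 .
\end{equation}

\subsection{Non-adaptive schemes}
Let $\bar H=\frac1n\sum_iH_{\M_i}$, and let $\bar H_{\mathcal V}$ be its compression to $\mathcal V$, with eigenvalues $\lambda_j$. Suppose that $nd\alpha^2\|\bar H_{\mathcal V}\|_2\le1/2$. For independent $\Delta,\Delta'\sim\pi$,
\begin{align*}
1+\chi^2(\mathbf P_\pi\|\mathbf P_0)&=\E\prod_{i=1}^n\big(1+d\ip\Delta{H_{\M_i}\Delta'}\big)
\le0.99^{-2}\,\E e^{nd\alpha^2\ip G{\bar HG'}}\\
&=0.99^{-2}\prod_j\big(1-(nd\alpha^2\lambda_j)^2\big)^{-1/2}\le0.99^{-2}(3/4)^{-1/2}<1.4 .
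\end{align*}
The first inequality uses that each factor is nonnegative, being an inner product of likelihood ratios. This contradicts \eqref{eq:lecam}, so $n=\Omega(d^2/(\eps^2\|\bar H_{\mathcal V}\|_2))$.

For a randomized scheme, take $\mathcal V=\Hz$ and use $\|\bar H\|_2\le\|\fM\|_2$. For a fixed scheme, let $\mathcal V$ be spanned by the $d^2/2$ lowest eigenvectors of $\bar H$. Their eigenvalues are at most $2\|\fM\|_1/d^2$, so $\|\bar H_{\mathcal V}\|_2\le\sqrt2\|\fM\|_1/d$. This proves the bounds on $n_R$ and $n_F$.

\subsection{Adaptive schemes}\label{sec:adaptivelower}
Take $\mathcal V=\Hz$. Let $\mu_t$ and $\Sigma_t$ be the posterior mean and covariance of $\Delta$ after $t$ outcomes. The likelihood of these outcomes is a product of positive affine functions on the convex set $\mathcal K$, so it is log-concave. Fact~\ref{fact}(5) gives $\Sigma_t\preceq\alpha^2\Id$.

Let $\M$ be the next measurement. Since $\mu_t\in\mathcal K$, the conditional probability of outcome $x$ is
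\[
q_t(x)=\Tr[M_x(\mm+\mu_t)]\ge\Tr[M_x]/(2d).
\]
By Bayes' rule, this outcome gives $\mu_{t+1}-\mu_t=\Tr[M_x]\,\Sigma_tY_x/q_t(x)$. The conditional second moment of the increment is therefore
\[
\sum_x\frac{\Tr[M_x]^2\|\Sigma_tY_x\|_2^2}{q_t(x)}\le2d\alpha^4\|H_\M\|_1 .
\]
The process $\mu_t$ is a martingale under $\mathbf P_\pi$, and $\mu_0=0$ by symmetry. Thus $\E\|\mu_t\|_2^2\le2td\alpha^4\|\fM\|_1$. The chain rule and \eqref{eq:mean} now give
\[
\KL(\mathbf P_\pi\|\mathbf P_0)\le\sum_{t=0}^{n-1}\E\chi^2(q_t\|p_{\mm})
\le d\|\fM\|_\infty\sum_{t=0}^{n-1}\E\|\mu_t\|_2^2\le n^2d^2\alpha^4\|\fM\|_1\|\fM\|_\infty .
\]
Comparing with \eqref{eq:lecam} completes the proof of Theorem~\ref{thm:lower}.\qed

\section{Algorithm for adaptive measurements}\label{sec:adaptive}

In this section and the next, $\fM$ only needs to be unitarily invariant. Choose $\M\in\fM$ with $\tau:=\|H_\M\|_1\ge\|\fM\|_1/2$, and write $\kappa=\kappa(\fM)$. Note that $\kappa\le2\tau$.

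\subsection{The first round}
For each copy, draw a fresh Haar unitary $U$, measure with $\M^U$, and on outcome $x$ record
\begin{equation}\label{eq:X}
X=\frac D\tau\,UY_xU^\dagger .
\end{equation}
Let $\bar X$ be the average of $n$ records. For an ideal detector this is the linear estimator of \cite{GKKT20}.

\begin{lemma}\label{lem:first}
For every state $\rho$, $\E X=\rho-\mm$ and $\E\ip AX^2\le Cd\|A\|_2^2/\tau$ for all $A\in\Hz$. There is a universal constant $C_1$ such that, for $n\ge d^2/\tau$,
\[
\Pr\big[\|\bar X-\E X\|_\infty>C_1d/\sqrt{n\tau}\big]\le0.01 .
\]
\end{lemma}
\begin{proof}
The first two claims follow from \eqref{eq:mean} and Lemma~\ref{lem:rot}. Fix a unit vector $v$ and put $\xi=\langle v|X|v\rangle$. For $k\ge2$, Cauchy--Schwarz and Lemma~\ref{lem:haar}(1,3) give
\[
\E|\xi|^k\le\Big(\frac D\tau\Big)^k\sum_x\frac{\sqrt2\Tr[M_x]}d\Big(\frac{2C_0k\|Y_x\|_2}d\Big)^k\le k!\,C^k\Big(\frac d\tau\Big)^{k-1}.
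\]
The last step uses $\|Y_x\|_2^k\le\|Y_x\|_2^2$, \eqref{eq:norms} and $k^k\le e^kk!$. By Fact~\ref{fact}(1,2),
\[
\Pr[\|\bar X-\E X\|_\infty>t]\le2\cdot9^{2d}\exp\Big(-\frac{c\,n\tau t^2}{d(1+t)}\Big).
\]
Take $t=C_1d/\sqrt{n\tau}\le C_1$. The exponential is then at most $\exp(-cdC_1^2/(1+C_1))$, which suffices for large $C_1$.
\end{proof}

\subsection{The second round}
\begin{lemma}\label{lem:second}
Let $A\in\Hz$ and $\|A\|_\infty\le1$. There is a randomly chosen measurement in $\fM$, and a real function $Z$ of its outcome, such that $\E Z=\Tr[\rho A]$ and $\E Z^2\le4/\kappa$ for every state $\rho$.
\end{lemma}
\begin{proof}
Choose $\{M'_x\}=\M'\in\fM$ and a balanced reflection $R$ with $\kappa_0:=\ip R{H_{\M'}R}/d\ge\kappa/2$. Put $u(x)=\Tr[M'_x]/d$ and $f(x)=\Tr[M'_xR]/\Tr[M'_x]$. Then
\[
|f|\le1,\qquad\sum_xu(x)f(x)=0,\qquad\sum_xu(x)f(x)^2=\kappa_0 .
\]
Let $V$ act by independent Haar unitaries on the two eigenspaces of $R$. Then $\E\,VM'_xV^\dagger=u(x)(\I+f(x)R)$. Measuring with $(\M')^V$ therefore gives outcome $x$ with probability $u(x)(1+f(x)\Tr[\rho R])$. The variable $Z=f(x)/\kappa_0$ has mean $\Tr[\rho R]$ and second moment at most $2/\kappa_0\le4/\kappa$.

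All balanced reflections are unitarily conjugate, so the lemma holds for each of them. Since $d$ is even, every vertex of the polytope $\{a\in[-1,1]^d:\sum_ia_i=0\}$ is a sign vector. Diagonalizing $A$ thus expresses it as a convex combination of balanced reflections. Sample one of them from this combination and proceed as above.
\end{proof}

\subsection{Algorithm}
\begin{algo}[Two-round state certification]\label{alg}
The input is $2n$ copies of $\rho$ and a description of $\rho_0$.
\begin{enumerate}
\item Use $n$ copies to compute $\widehat\Delta=\bar X+\mm-\rho_0$. Put $b=C_1d/\sqrt{n\tau}$.
\item If $\|\widehat\Delta\|_\infty>b$, return \texttt{NO}.
\item Put $A=\widehat\Delta/b$. Apply Lemma~\ref{lem:second} independently to the other $n$ copies, and let $\bar Z$ be the average.
\item Return \texttt{NO} if $\bar Z-\Tr[\rho_0A]>20/\sqrt{n\kappa}$, and \texttt{YES} otherwise.
\end{enumerate}
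\end{algo}

\begin{theorem}\label{thm:adaptive}
For unitarily invariant $\fM$, Algorithm~\ref{alg} certifies any $\rho_0$ with $O\big(d^2/(\eps^2\sqrt{\|\fM\|_1\kappa(\fM)})\big)$ copies.
\end{theorem}
\begin{proof}
Let $n=\lceil C_2d^2/(\eps^2\sqrt{\tau\kappa})\rceil$ for a large constant $C_2$. Since $\kappa\le2\tau$, we have $n\ge C_2d^2/(\sqrt2\eps^2\tau)$, so Lemma~\ref{lem:first} applies. Write $\Delta=\rho-\rho_0$. Conditionally on any first round that reaches step 3, Chebyshev's inequality shows that
\begin{equation}\label{eq:cheb}
\big|\bar Z-\Tr[\rho_0A]-\ip\Delta A\big|\le20/\sqrt{n\kappa}
\end{equation}
with probability at least $0.99$.

If $\rho=\rho_0$, step 2 rejects with probability at most $0.01$ by Lemma~\ref{lem:first}. Step 4 rejects with probability at most $0.01$ by \eqref{eq:cheb}.

If $\|\Delta\|_1>\eps$, then $\|\Delta\|_2^2>\eps^2/d$. The variable $\ip\Delta{\widehat\Delta}$ has mean $\|\Delta\|_2^2$ and variance at most $Cd\|\Delta\|_2^2/(n\tau)$. Hence
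\[
\Pr\big[\ip\Delta{\widehat\Delta}<\|\Delta\|_2^2/2\big]\le\frac{4Cd^2}{n\tau\eps^2}\le0.01 .
\]
Outside this event, either step 2 rejects, or
\[
\ip\Delta A\ge\frac{\eps^2}{2db}=\frac{\eps^2\sqrt{n\tau}}{2C_1d^2}>\frac{40}{\sqrt{n\kappa}},
\]
provided $C_2>80C_1$. In the latter case step 4 rejects whenever \eqref{eq:cheb} holds. Both error probabilities are at most $0.02$.
\end{proof}

\section{Algorithms for non-adaptive measurements}\label{sec:nonadaptive}

\begin{theorem}\label{thm:nonadaptive}
For unitarily invariant $\fM$, $n_R=O(d^2/(\eps^2\|\fM\|_2))$ and $n_F=O(d^3/(\eps^2\|\fM\|_1))$.
\end{theorem}

Both algorithms use the same statistic. Given $\M_1,\dots,\M_n$, let $\bar H$ and $\bar S(\rho)$ be the averages of $H_{\M_i}$ and of $S_{\M_i}(\rho)$. Measure $n$ copies with these POVMs and form
\[
V=\frac1n\sum_{i=1}^nY^{(i)}_{x_i}-\bar H(\rho_0-\mm).
\]
Repeat with $n$ fresh copies to obtain $V'$. Given parameters $\omega\ge1$ and $s_0>0$, reject if $\ip V{V'}>\omega s_0/n$.

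\begin{lemma}\label{lem:bilinear}
Suppose that $\|\bar S(\rho)\|_2\le s_0$. If $\rho=\rho_0$, the test rejects with probability at most $5/\omega$. If $\|\bar H(\rho-\rho_0)\|_2^2\ge2\omega s_0/n$, it accepts with probability at most $5/\omega$.
\end{lemma}
\begin{proof}
The vector $V$ has mean $\nu=\bar H(\rho-\rho_0)$ and covariance $\Gamma\preceq\bar S(\rho)/n$. So $\ip V{V'}$ has mean $\|\nu\|_2^2$ and variance
\[
\|\Gamma\|_2^2+2\ip\nu{\Gamma\nu}\le(s_0/n)^2+2\|\nu\|_2^2s_0/n .
\]
Chebyshev's inequality bounds the two probabilities by $1/\omega^2$ and $1/\omega^2+4/\omega$.
\end{proof}

\subsection{Randomized measurements}
Choose $\M\in\fM$ with $h:=\|H_\M\|_2\ge\|\fM\|_2/2$. Draw one Haar unitary $U$ and set every $\M_i$ to $\M^U$. If $(\lambda_j,B_j)$ are orthonormal eigenpairs of $H_\M$ and $\Delta=\rho-\rho_0$, then
\[
\|\bar H\Delta\|_2^2=\sum_j\lambda_j^2\ip\Delta{UB_jU^\dagger}^2 .
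\]
By Lemma~\ref{lem:haar}(2) and Minkowski's inequality, this variable has mean $h^2\|\Delta\|_2^2/D$, and its $L^2$ norm is at most $C_0$ times its mean. If $\|\Delta\|_1>\eps$, the Paley--Zygmund inequality shows that it is at least $h^2\eps^2/(2d^3)$ with probability at least $c_0:=1/(4C_0^2)$.

Put $s_0=(h/d)\sqrt{20/c_0}$ and $\omega=50/c_0$. By Lemma~\ref{lem:rot} and Markov's inequality, $\|\bar S(\rho)\|_2>s_0$ with probability at most $c_0/10$. Choose $n=O(d^2/(\eps^2h))$ so that $h^2\eps^2/(2d^3)\ge2\omega s_0/n$. By Lemma~\ref{lem:bilinear}, the test rejects $\rho_0$ with probability at most $c_0/5$, and it rejects each far state with probability at least $4c_0/5$. A constant number of independent repetitions separates these cases. This proves the bound on $n_R$.

\subsection{Fixed measurements}
Choose $\M\in\fM$ with $\tau=\|H_\M\|_1\ge\|\fM\|_1/2$, and let $n\ge Cd^3/\tau$. We claim that some unitaries $U_1,\dots,U_n$ make the measurements $\M_i=\M^{U_i}$ satisfy
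\begin{equation}\label{eq:design}
\bar H\succeq\frac\tau{2D}\,\Id\qquad\text{and}\qquad\|\bar S(\rho)\|_2\le\frac{C_3\tau}{d^2}\quad\text{for all states }\rho,
\end{equation}
where $C_3$ is universal.

Draw the $U_i$ independently from the Haar measure. By Lemma~\ref{lem:rot} and Fact~\ref{fact}(4), the first condition fails with probability at most $De^{-n\tau/(8D)}<1/4$.

For the second, fix $\rho$ and write $S_i=S_{\M_i}(\rho)$. We have $\|S_i\|_2\le\Tr S_i\le1$. Lemma~\ref{lem:rot} and $\|H_\M\|_2^2\le\tau$ give $\|\E S_i\|_2\le C\tau/d^2$ and $\E\|S_i\|_2^2\le2\tau/d^2$. By Fact~\ref{fact}(3),
\[
\Pr\big[\|\bar S(\rho)-\E\bar S(\rho)\|_2>\tau/d^2\big]\le2e^{-n\tau/(6d^2)}.
\]
Thus, with probability at least $3/4$, $\|\bar S(\rho)\|_2\le C\tau/d^2$ for all pure states in a $1/4$-net.

Let $s^*$ be the maximum of $\|\bar S(\rho)\|_2$ over all states. It is attained at a pure state, since $\bar S$ is linear. This state differs from a state in the net by $a(\sigma-\sigma')$, for two states $\sigma,\sigma'$ and some $0\le a\le1/4$. Hence $s^*\le C\tau/d^2+s^*/2$, which proves the claim.

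Fix unitaries that satisfy \eqref{eq:design}. Every far state has $\|\bar H\Delta\|_2^2\ge\tau^2\eps^2/(4d^5)$. Lemma~\ref{lem:bilinear} with $\omega=15$ and $s_0=C_3\tau/d^2$ now gives a tester with $n=O(d^3/(\eps^2\tau))$. This completes the proof of Theorem~\ref{thm:nonadaptive}.\qed

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A set that is closed under pre-processing is unitarily invariant, and it has $\kappa(\fM)\ge\|\fM\|_\infty/2$ by Lemma~\ref{lem:kappa}. Combine Theorems~\ref{thm:lower}, \ref{thm:adaptive} and~\ref{thm:nonadaptive}.
\end{proof}

\section{Detectors with readout noise}\label{sec:noise}

In this section, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the readout channel.

\subsection{Unitary pre-processing}
\begin{proof}[Proof of Theorem~\ref{thm:unitary}]
The set $\fM$ is the unitary orbit of the POVM
\[
M_y=\bigotimes_{j=1}^N\frac{\I_2+(-1)^{y_j}(1-2p)\sigma_Z}2,\qquad y\in\{0,1\}^N .
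\]
Let $Z_S$ be the product of $\sigma_Z$ over the qubits in $S$. Since $\Tr M_y=1$, expanding the tensor product gives $H_\M Z_S=\lambda^{|S|}Z_S$ for $S\ne\emptyset$. All other traceless Pauli operators lie in the kernel. Therefore
\[
\|\fM\|_1=(1+\lambda)^N-1,\qquad\|\fM\|_2^2=(1+\lambda^2)^N-1,\qquad\|\fM\|_\infty=\lambda .
\]
The top eigenvector $Z_{\{1\}}$ is a balanced reflection, so $\kappa(\fM)=\lambda$. Apply Theorems~\ref{thm:lower}, \ref{thm:adaptive} and~\ref{thm:nonadaptive}.
\end{proof}

From now on $\fM=\fM(W,m)$ and $C_W>0$. Two input letters have different output distributions, and an encoder can send either of them in the first register. Lemma~\ref{lem:kappa} therefore gives
\begin{equation}\label{eq:opconst}
\|\fM\|_\infty=\Theta(1),\qquad\text{and so}\qquad\|\fM\|_s^s=\Theta(1+\|\fM\|_s^s)\quad(s=1,2).
\end{equation}
By Theorem~\ref{thm:main}, it remains to estimate $1+\|\fM\|_s^s$.

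\subsection{Splitting the MIC}
Fix $\M$ of the form \eqref{eq:noisy}. For a kernel $J$ with $0\le J(y|x)\le W^m(y|x)$, define
\[
M_y^J=\sum_xJ(y|x)E_x,\qquad\eta(J)=\max_x\sum_yJ(y|x).
\]
Let $\Phi_J$ be the linear map, from the Euclidean space indexed by outcomes to the Hermitian matrices, that sends $e_y$ to $M^J_y/\sqrt{\Tr M_y}$. The normalization does not depend on $J$, so $\Phi_J$ is additive in $J$. For $\Phi:=\Phi_{W^m}$, the operator $\Phi\Phi^*$ is the full MIC. Thus
\begin{equation}\label{eq:factor}
1+\|H_\M\|_s^s=\|\Phi\|_{2s}^{2s}.
\end{equation}

\begin{lemma}\label{lem:split}
We have $\|\Phi_J\|_\infty^2\le\eta(J)$ and
\[
\|\Phi_J\|_2^2\le\min\Big\{1+\|H_\M\|_1,\ \ d\,\eta(J),\ \ \sum_y\max_xJ(y|x)\frac{\Tr M^J_y}{\Tr M_y}\Big\}.
\]
\end{lemma}
\begin{proof}
Note that $0\preceq M^J_y\preceq M_y$ and $\sum_yM^J_y\preceq\eta(J)\I$. For Hermitian $A$, Cauchy--Schwarz gives
\[
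\|\Phi_J^*A\|_2^2=\sum_y\frac{\Tr[M^J_yA]^2}{\Tr M_y}\le\sum_y\Tr[M^J_yA^2]\le\eta(J)\|A\|_2^2 .
\]
Next, $\|\Phi_J\|_2^2=\sum_y\Tr[(M^J_y)^2]/\Tr M_y$. The numerator is at most each of $\Tr[M_y^2]$, $\Tr[M^J_y]\Tr[M_y]$ and $\max_xJ(y|x)\Tr[M^J_y]$. These give the three bounds.
\end{proof}

\subsection{Random codes}
Fix an input distribution $P_0$ on $\mathcal X$, with output distribution $Q_0$, and write $Q=Q_0^{\otimes m}$. Let $X\sim P_0^{\otimes m}$ and $Y\sim W^m(\cdot|X)$. Define
\[
r(x,y)=\frac{W^m(y|x)}{Q(y)},\qquad L(\beta)=\frac1m\log\E\,r(X,Y)^\beta .
\]
The information density $\log r(X,Y)$ is a sum of $m$ i.i.d.\ variables with finitely many values. So $L$ is smooth, convex and independent of $m$.

\begin{lemma}\label{lem:code}
Let $s\in\{1,2\}$.
\begin{enumerate}
\item For every integer $j\le N$, $\ 1+\|\fM\|_s^s\ge2^j\big(\tfrac12\Pr[r(X,Y)\ge2^j]\big)^s$.
\item For $\beta\in[0,1]$ and $a=mL'(\beta)$,
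\[
\log(1+\|\fM\|_s^s)\ge\min\{a,N\}+s\,(mL(\beta)-\beta a)-O(\sqrt m).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The first part is trivial for $j<0$, so let $k=2^j\ge1$. Split $\I$ into projections $\Pi_1,\dots,\Pi_k$ of rank $d/k$, and encode outcome $i$ as a codeword $c_i\in\mathcal X^m$. Then $M_y=\sum_iW^m(y|c_i)\Pi_i$. The diagonal entries of the full MIC at the orthonormal matrices $\sqrt{k/d}\,\Pi_i$ are
\[
g_i=\sum_y\frac{W^m(y|c_i)^2}{\sum_lW^m(y|c_l)} .
\]
These are the success probabilities of the likelihood decoder, which we bound as in \cite{YAG13}. Draw the codewords independently from $P_0^{\otimes m}$. Jensen's inequality over the codewords other than $c_i$ gives
\[
\E g_i\ge\E\frac{r(X,Y)}{r(X,Y)+k}\ge\frac12\Pr[r(X,Y)\ge k].
\]
For some code, the average of the $g_i$ is at least this large. The claim follows from $1+\|H_\M\|_s^s\ge\sum_ig_i^s$ and convexity.

For the second part, tilt the law of $(X,Y)$ by the density $2^{-mL(\beta)}r^\beta$. Under the tilted law, $\log r$ has mean $a$ and variance $O(m)$. So $|\log r-a|\le w$ with tilted probability at least $1/2$, for some $w=O(\sqrt m)$. Undoing the tilt gives
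\[
\Pr[\log r\ge a-w]\ge\tfrac12\,2^{mL(\beta)-\beta(a+w)}.
\]
Apply the first part with $j=\lfloor\min\{a,N\}-w\rfloor$.
\end{proof}

\subsection{The threshold at capacity}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $P_0$ be a capacity-achieving input with non-constant information density. Then $L(0)=0$, $L'(0)=C_W$ and $L''>0$.

Suppose that $R<C_W$. The law of large numbers gives $\Pr[r\ge2^N]\to1$, so $\|\fM\|_2^2=\Omega(d)$ by Lemma~\ref{lem:code}(1). Since $\|\fM\|_2^2\le\|\fM\|_1\|\fM\|_\infty\le d$, Theorem~\ref{thm:main} proves the first claim.

Suppose that $R>C_W$. Choose $\beta\in(0,1)$ with $L'(\beta)<R$. The function $(1-\beta)L'(\beta)+L(\beta)$ equals $C_W$ at zero and has derivative $(1-\beta)L''(\beta)>0$. So its value at our $\beta$ is $C_W+3\delta$ for some $\delta>0$. Lemma~\ref{lem:code}(2) with $s=1$ gives, for large $m$,
\begin{equation}\label{eq:abovecap}
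\|\fM\|_1\ge2^{m(C_W+2\delta)}.
\end{equation}

We now bound $\|H_\M\|_2$ for an arbitrary $\M\in\fM$. Split $W^m=J+J'$, where $J$ keeps the entries with $r(x,y)\le2^{m(C_W+\delta)}$. By Lemma~\ref{lem:split}, $\|\Phi_J\|_\infty\le1$ and $\|\Phi_J\|_2^2\le2^{m(C_W+\delta)}$.

For \emph{every} input letter $x$, the divergence of $W(\cdot|x)$ from the capacity-achieving output $Q_0$ is at most $C_W$ bits \cite[Theorem 4.5.1]{Gal68}. Hoeffding's inequality therefore gives $\eta(J')\le2^{-\delta'm}$ for some $\delta'>0$. By \eqref{eq:factor}, the triangle inequality and Lemma~\ref{lem:split},
\[
\|H_\M\|_2^2\le8\big(\|\Phi_J\|_4^4+\|\Phi_{J'}\|_4^4\big)
\le8\cdot2^{m(C_W+\delta)}+8\cdot2^{-\delta'm}(1+\|\fM\|_1).
\]
With \eqref{eq:abovecap}, this gives $\|\fM\|_2^2\le(8\cdot2^{-\delta m}+16\cdot2^{-\delta'm})\|\fM\|_1$. By Theorem~\ref{thm:main} and \eqref{eq:opconst}, the ratio $n_R/n_A=\Theta(\|\fM\|_1^{1/2}/\|\fM\|_2)$ is exponential in $m$, and hence in $N$.
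\end{proof}

\subsection{Exact exponents for symmetric readout}
Let $W$ be a symmetric binary readout and let $P_0$ be uniform. An output is a pair $y=(\mathbf p,b)$, where $\mathbf p=(p_1,\dots,p_m)$ and $b\in\{0,1\}^m$. Under $Q$, the string $b$ is uniform and independent of $\mathbf p$. We have
\[
r(x,y)=2^m\prod_{j:\,x_j\ne b_j}p_j\prod_{j:\,x_j=b_j}(1-p_j)\le2^m,\qquad L(\beta)=\beta I_{1+\beta}.
\]
By symmetry, every input $x$ satisfies
\begin{equation}\label{eq:row}
\sum_yW^m(y|x)\,r(x,y)^\beta=2^{mL(\beta)} .
\end{equation}

\begin{lemma}\label{lem:ratio}
For every distribution $P$ on $\{0,1\}^m$ and every $\beta\in[0,1]$,
\[
\sum_yQ(y)\,\frac{\E_{x\sim P}\,r(x,y)^{1+\beta}}{\E_{x\sim P}\,r(x,y)}\le O(m)\cdot2^{mL(\beta)},
\]
where terms with zero denominator are omitted.
\end{lemma}
\begin{proof}
Condition on $\mathbf p$. For $\mathbf t\in[0,1/2]^m$, let $T_{\mathbf t}$ be the operator that averages a function on $\{0,1\}^m$ over independent flips with probabilities $t_j$. It is symmetric and has nonnegative entries. Its eigenvalues are $\prod_{j\in S}(1-2t_j)\ge0$, and it fixes constants. Hence, with expectations over uniform $b$,
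\begin{equation}\label{eq:psd}
\E[u\cdot T_{\mathbf t}u]\ge(\E u)^2\qquad\text{for every real function }u .
\end{equation}

Put $f=2^mP$ and
\[
p_j'=\frac{p_j^{1+\beta}}{p_j^{1+\beta}+(1-p_j)^{1+\beta}},\qquad
z(\mathbf p)=\prod_{j=1}^m2^\beta\big(p_j^{1+\beta}+(1-p_j)^{1+\beta}\big).
\]
The denominator in the lemma is $T_{\mathbf p}f(b)$. The numerator is $z(\mathbf p)g(b)$, where $g=T_{\mathbf p'}f\ge0$. Since $p_j'\le p_j$, we can write $T_{\mathbf p}=T_{\mathbf t}T_{\mathbf p'}$ with $1-2t_j=(1-2p_j)/(1-2p_j')$, and with $t_j=1/2$ when $p_j=1/2$. Also $\E_{\mathbf p}z(\mathbf p)=2^{mL(\beta)}$. It therefore suffices to show that
\[
\E[g/T_{\mathbf t}g]=O(m).
\]

None of the three operators acts on the coordinates with $p_j=0$. Fix these coordinates and work on the remaining subcube, where \eqref{eq:psd} still holds. If $f$ vanishes there, the subcube contributes nothing. Otherwise $T_{\mathbf t}g=T_{\mathbf p}f$ is positive on it and varies by a factor of at most $2^{O(m)}$, because the remaining $p_j$ are bounded below by a constant. So the subcube splits into $O(m)$ sets of the form $B=\{v\le T_{\mathbf t}g<2v\}$.

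For such a set, let $g_B=g\mathbf 1_B$. By \eqref{eq:psd} and nonnegativity of the entries,
\[
(\E g_B)^2\le\E[g_B\cdot T_{\mathbf t}g_B]\le\E[g_B\cdot T_{\mathbf t}g]\le2v\,\E g_B .
\]
Thus $\E g_B\le2v$ and $\E[\mathbf 1_B\,g/T_{\mathbf t}g]\le2$. Sum over the sets $B$ and average over the subcubes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponents}]
Let $\varphi(\theta)=(1-\theta)N+smL(\theta/s)$, so that $F_s=\min_{[0,1]}\varphi$. By Theorem~\ref{thm:main} and \eqref{eq:opconst}, it suffices to prove
\[
2^{F_s-O(\sqrt m)}\le1+\|\fM\|_s^s\le O(m^{2s+1})\,2^{F_s}.
\]
Let $\theta$ be a minimizer and put $\beta=\theta/s$.

\emph{Achievability.} Let $a=mL'(\beta)$, so that $\varphi'(\theta)=a-N$. Optimality gives $a\ge N$ if $\theta=0$, $a=N$ if $0<\theta<1$, and $a\le N$ if $\theta=1$. In each case $\min\{a,N\}-\theta a=(1-\theta)N$. Lemma~\ref{lem:code}(2) then gives the left inequality.

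\emph{Converse.} Fix any encoder $\{E_x\}$ and put $P(x)=\Tr[E_x]/d$. Write $W^m=\sum_{l=0}^mJ_l$. Here $J_0$ keeps the entries with $r\le1$, and for $l\ge1$, $J_l$ keeps those with $2^{l-1}<r\le2^l$. Abbreviate $\Phi_l=\Phi_{J_l}$. Lemma~\ref{lem:split} gives $\|\Phi_0\|_2\le1$. Since $F_s\ge0$, it follows that $\|\Phi_0\|_{2s}^{2s}\le2^{F_s}$.

For $l\ge1$ we have the two entrywise bounds
\[
J_l(y|x)\le2^{1-l\beta}\,r(x,y)^\beta\,W^m(y|x),\qquad J_l(y|x)\le2^lQ(y).
\]
By the first and \eqref{eq:row}, $\eta(J_l)\le\eta_l:=2^{1-l\beta+mL(\beta)}$. Lemma~\ref{lem:split} gives $\|\Phi_l\|_\infty^2\le\eta_l$ and $\|\Phi_l\|_2^2\le d\eta_l$. Its last bound, together with Lemma~\ref{lem:ratio}, gives
\[
\|\Phi_l\|_2^2\le2^l\cdot2^{1-l\beta}\sum_yQ(y)\frac{\E_{x\sim P}\,r(x,y)^{1+\beta}}{\E_{x\sim P}\,r(x,y)}\le O(m)\,2^l\eta_l .
\]
Since $\min\{d,2^l\}\le d^{1-\theta}2^{l\theta}$ and $s\beta=\theta$,
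\[
\|\Phi_l\|_{2s}^{2s}\le\|\Phi_l\|_\infty^{2s-2}\|\Phi_l\|_2^2\le O(m)\,d^{1-\theta}2^{l\theta}\eta_l^s=O(m)\,2^{\varphi(\theta)} .
\]
The triangle inequality over the $m+1$ levels, with \eqref{eq:factor}, gives the right inequality.

Finally, $r\le2^m$ implies $L'\le1$. If $m\le N$, then $\varphi'\le0$ on $[0,1]$, so $F_s=\varphi(1)=mI_{1+1/s}$.
\end{proof}

\subsection{Remarks}
\paragraph{What the model assumes.} The detector is known and the pre-processing is noiseless. We count copies and not gates. In particular, the second round of Algorithm~\ref{alg} rotates into the eigenbasis of $\widehat\Delta$, which may take $\mathrm{poly}(d)$ gates.

\paragraph{What remains open.} For asymmetric readout, Theorem~\ref{thm:threshold} proves the separation but does not give its exponent. For sets that are only unitarily invariant, we determine $n_F$ and $n_R$ in all cases, but our bounds on $n_A$ can differ when $\kappa(\fM)\ll\|\fM\|_\infty$.

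\appendix
\section{Proof of Lemma~\ref{lem:haar}}\label{app:haar}

\emph{Item 1.} By the spectral theorem and Minkowski's inequality, we may assume that $\rho$ and $M$ are rank-one projections. For a uniform unit vector $\psi$, $\E|\langle v|\psi\rangle|^4=2/(d(d+1))$.

\medskip\noindent\emph{Item 2.} For $k\le4\le d$, the Weingarten formula \cite{CS06} gives
\[
\E\ip A{UBU^\dagger}^k=\sum_{\sigma,\sigma'\in S_k}\mathrm{Wg}_d(\sigma^{-1}\sigma')\prod_{c\in\sigma}\Tr[A^{|c|}]\prod_{c\in\sigma'}\Tr[B^{|c|}],
\]
where the products are over cycles. Permutations with a fixed point contribute zero, because $A$ and $B$ are traceless. For $k=2$ one term remains, with coefficient $1/(d^2-1)$. For $k=4$ there remain $81$ terms. Each has coefficient $O(d^{-4})$, and its product of traces is at most $\|A\|_2^4\|B\|_2^4$.

\medskip\noindent\emph{Item 3.} Write a standard complex Gaussian vector as $g=\|g\|\psi$, where $\psi$ is uniform and independent of $\|g\|$. In an eigenbasis of $B$, with eigenvalues $b_i$,
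\[
\|g\|^2\langle\psi|B|\psi\rangle=\sum_ib_i(|g_i|^2-1).
\]
The right side is a weighted sum of independent centered exponential variables. By Bernstein's inequality, its $L^k$ norm is at most $Ck\|B\|_2$. Now use independence and $\E\|g\|^{2k}\ge d^k$.\qed

\section{Proof of Corollary~\ref{cor:mean}}\label{app:cor}

\paragraph{Two known states.} We show that $n_B=\Theta(1/(\eps^2\|\fM\|_\infty))$. Given $\sigma$ and $\sigma'$, let $A$ be half of the traceless part of $\mathrm{sign}(\sigma-\sigma')$. Then $\|A\|_\infty\le1$ and $\Tr[A(\sigma-\sigma')]>\eps/2$. Lemmas~\ref{lem:second} and~\ref{lem:kappa}, with Chebyshev's inequality, give the upper bound.

For the lower bound, compare $(\I+2\eps R)/d$ with $\mm$, where $R$ is a balanced reflection. By \eqref{eq:mean}, each copy adds at most $4\eps^2\|\fM\|_\infty$ to the KL divergence.

\paragraph{Tomography.} We show that $n_T=\Theta(d^4/(\eps^2\|\fM\|_1))$. Tomography lower bounds in terms of the MIC are due to \cite{ADLY25}, and we include a proof for the restricted channel $H_\M$.

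The record \eqref{eq:X} has $\E\|X\|_2^2=D^2/(\tau d)$. Hence $\E\|\bar X+\mm-\rho\|_1^2\le d^4/(n\tau)$, which gives the upper bound.

For the lower bound, use the prior and the notation of Section~\ref{sec:adaptivelower}. For each seed, the mutual information between $\Delta$ and the outcomes is at most
\[
\sum_{t=0}^{n-1}\E\chi^2(p_{\mm+\Delta}\|q_t)=\sum_{t=0}^{n-1}\E\sum_x\frac{\Tr[M_x]^2\ip{Y_x}{\Sigma_tY_x}}{q_t(x)}\le2nd\alpha^2\|\fM\|_1 .
\]
Suppose that an estimator has error at most $\delta\eps$ with probability $2/3$, where $\delta=e^{-3}$. For some seed, with probability at least $0.65$, it succeeds and $\|\Delta\|_\infty\le8\alpha\sqrt d$. For a fixed estimate, the matrices $\Delta$ with these two properties form a set of squared Hilbert--Schmidt diameter at most
\[
2\delta\eps\cdot16\alpha\sqrt d\le\delta\alpha^2D .
\]
By Fact~\ref{fact}(6), this set has prior mass at most $e^{-D}/0.99$. Fano's inequality then shows that the mutual information is at least $D/2$ nats. Thus $n=\Omega(d^4/(\eps^2\|\fM\|_1))$, and rescaling $\eps$ by $\delta$ gives the claim. Theorem~\ref{thm:main} now yields $n_A=\Theta(\sqrt{n_Tn_B})$.

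\paragraph{The largest separation.} We have $\|\fM\|_1\le d\|\fM\|_2$ and $\|\fM\|_\infty\le\|\fM\|_2$. So Theorem~\ref{thm:main} gives $n_R/n_A=O(\sqrt d)$.

To attain this, let the detector be $\{|\psi_x\rangle\langle\psi_x|/(d+1)\}$, where the $d(d+1)$ vectors $\psi_x$ form a complete set of mutually unbiased bases. Its elements have rank one, so $\|\fM\|_1=d-1$.

Every outcome distribution of this detector has squared $\ell_2$ norm at most $2/(d+1)^2$ \cite[Lemma 2]{Yu21}. For $\M\in\fM$ and each $y$, the function $K(x|y)=\Tr[M_xM_y]/\Tr[M_y]$ is such a distribution. Therefore
\[
1+\|H_\M\|_2^2=\sum_{x,y}K(x|y)K(y|x)\le\sum_{x,y}K(x|y)^2\le2 .
\]

Finally, a uniform unit vector $\phi$ satisfies $\E\big|d|\langle\psi_x|\phi\rangle|^2-1\big|=2(1-1/d)^d\ge1/2$. So the outcome distribution of some pure state is at $\ell_1$ distance at least $1/2$ from that of $\mm$. By Cauchy--Schwarz, this pair has $d_\triangle\ge1/8$, and Lemma~\ref{lem:kappa} gives $\|\fM\|_\infty\ge\kappa(\fM)\ge1/16$.

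Thus $\|\fM\|_2$ and $\|\fM\|_\infty$ are both $\Theta(1)$. By Theorem~\ref{thm:main}, $n_R=\Theta(d^2/\eps^2)$ and $n_A=\Theta(d^{3/2}/\eps^2)$.\qed

\end{document}
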